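\documentclass[12pt,twoside]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}_\lambda}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\sla}{\sqrt{\lambda}\,}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Existence and Density of Analytic Dispersion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A unit deviance $d$ generates a dispersion model when a certain integral equation of the first kind has a positive solution for all large values of the index parameter. We give a criterion for the solvability of this equation that uses neither the factorisation defining proper dispersion models (PDMs) nor the linear structure defining exponential dispersion models (EDMs). It applies, on the line and on the circle, to analytic deviances whose nearest complex singularities are logarithmic and which have a non-degeneracy property, the ridge property. The answer is given by the sign of $\Phi(\nu)=-\min_y\Re d(y;\nu)$ at complex values $\nu$ of the position parameter. If $\Phi$ is positive off the real axis, uniformly in $\Re\nu$, then $d$ generates a dispersion model. If $\Phi$ takes a negative value, then it generates none.

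The normalising function obtained satisfies the saddlepoint approximation uniformly, and on the circle it is unique. The criterion is stable under small analytic perturbations in both variables. Hence there are open sets of deviances all of which generate dispersion models, although a generic one generates neither a PDM nor an EDM. Every smooth regular unit deviance is a limit of analytic deviances of this kind, and also a limit of analytic deviances that generate no dispersion model.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The densities of a dispersion model (DM) have the form $a(y;\lambda)\exp\{-\lambda d(y;\mu)\}$, where $d$ is a unit deviance and the normalising function $a$ does not involve the position parameter $\mu$ \citep{J87,J97}. Because of this form, minimum deviance estimation of $\mu$ is exact maximum likelihood estimation. The price is that a single function $a(\cdot\,;\lambda)$ must normalise the density for every $\mu$. This is an integral equation of the first kind, and it is severely ill-posed when $d$ is analytic. It reduces to an identity for Laplace transforms in the case of exponential dispersion models (EDMs), and it is solved by an explicit function in the case of regular proper dispersion models (PDMs). \citet[p.~8]{J97} pointed to the lack of examples and methods outside these two classes. \citet{CLB} and \citet{L} stress that, for a given deviance, even the existence of a solution is hard to decide.

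The closest earlier work is \citet{L}, which develops a sketch in \citet{CLB} and calls a DM \emph{non-standard} (an NSDM) if it is neither proper nor exponential. The NSDMs built there start from a PDM of location type. At one value of $\lambda$, a solution of the homogeneous equation, obtained from zeros of a Fourier transform, is added to the constant normalising function. The deviance therefore still generates a PDM, and solvability is supplied by translation invariance.

Here we study solvability itself, for a given deviance with no symmetry. We continue $d(y;\cdot)$ to complex arguments and consider $\Phi(\nu)=-\min_y\Re d(y;\nu)$. For deviances of logarithmic type with the ridge property, both defined in Subsection~\ref{s31}, the sign of $\Phi$ decides whether $d$ generates a DM, apart from a borderline case (Theorem~\ref{main}). Both outcomes are stable under perturbation, and both occur arbitrarily close to every smooth regular deviance (Corollary~\ref{dense}). Among the deviances that pass the criterion none is exponential, and the proper ones are nowhere dense. On the circle we also find an open set of deviances that can be normalised at every $\lambda>0$ (Theorem~\ref{full}).

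We regard the integral operator as a Fourier--Bros--Iagolnitzer transform, that is, a curved version of the transform of \citet{Ba}. The weight $\Phi$, the associated spaces of holomorphic functions and the map $\Psi$ below are taken from the local theory of such transforms \citep{Sj,HS}. That theory gives inverses up to small errors, whereas a DM requires an exact and positive solution. We obtain one by making the estimates uniform up to the singularities of $d$. An exact result in this spirit, for the Poisson kernel of an analytic manifold, is due to \citet{BdM}; see also \citet{Le}. When $d$ is a distance, the same equation defines the magnitude of a metric space, and \citet{GGL} solve it for large $\lambda$ on a class of manifolds. Their method rests on the corner of $d$ along the diagonal, which a regular deviance does not have. The proofs below do not depend on the theorems of these papers.

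Section~\ref{s2} fixes the terminology. The criterion is stated in Subsection~\ref{s31} and proved in Subsections~\ref{s32}--\ref{s34}. Subsection~\ref{s35} contains the density results. Section~\ref{s4} gives an example, relates the ridge property to Fourier zeros, and describes what remains open.

\section{A Brief Account of Dispersion Models on the Line and the Circle}\label{s2}

The observation $y$ and the position parameter $\mu$ both range over $G$, which is either $\R$ or $\T=\R/2\pi\mathbb Z$. Other open intervals reduce to $\R$ by a change of variable. A \emph{unit deviance} is a function $d:G\times G\to[0,\infty)$ that vanishes exactly on the diagonal. It is \emph{regular} if it is of class $C^2$ and $\partial_\mu^2d(\mu;\mu)>0$. In that case, on the diagonal,
\[
 \partial_y^2d=\partial_\mu^2d=-\partial_y\partial_\mu d=2/V,
\]
where $V$ is the \emph{unit variance function}.

A positive measure $M$ \emph{normalises $d$ at $\lambda$} if
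\begin{equation}\label{norm}
 \int_G e^{-\lambda d(y;\mu)}\,M(dy)=1\qquad\text{for all }\mu\in G .
\end{equation}
We say that $d$ \emph{generates a DM} if there is such a measure $M_\lambda$ for each $\lambda$ in an interval unbounded to the right, called the \emph{index set}. Working with measures makes our non-existence results independent of the dominating measure. In all existence results $M_\lambda(dy)=a(y;\lambda)\,dy$, with $a$ positive and continuous. The model is \emph{proper} if $M_\lambda=a_0(\lambda)\,b$ for a fixed measure $b$. It is \emph{exponential} if $d(y;\mu)=yf_1(\mu)+f_2(\mu)+f_3(y)$.

When $a>0$, the pair $(\mu,\lambda)$ is automatically identifiable. Indeed, let $(\mu,\lambda)$ and $(\mu',\lambda')$ give the same law. Under this law the moment generating function of $d(\cdot\,;\mu)-d(\cdot\,;\mu')$ equals $1$ at $-\lambda'$, $0$ and $\lambda$, so strict convexity forces $\mu=\mu'$. For $\mu''\ne\mu$, that of $d(\cdot\,;\mu)-d(\cdot\,;\mu'')$ equals $1$ at $0$, $\lambda$ and $\lambda'$, so $\lambda=\lambda'$.

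We write $G_r=\{x+i\eta:x\in G,\ |\eta|<r\}$, and $|t|$ is the distance from $t$ to $0$ in the plane or in the cylinder. Area measure is denoted by $d^2\nu$, and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The letters $c$ and $C$ denote positive constants, independent of $\lambda$ and of the points considered, and $\asymp$ denotes two-sided bounds with such constants. We often use Bernoulli's inequality in the form
\begin{equation}\label{bern}
 (1+t^2)^{-c\lambda}\le C_k(1+\lambda t^2)^{-k}\qquad\text{when }c\lambda\ge k .
\end{equation}

\section{The Problem of Normalising a Given Unit Deviance}\label{s3}

\subsection{A Criterion for Deviances of Logarithmic Type}\label{s31}

For $\sigma>0$ put
\[
 q_\sigma(t)=\sigma^2+t^2\quad(G=\R),\qquad
 q_\sigma(t)=2(\cosh\sigma-\cos t)\quad(G=\T).
\]
Since $\Re q_\sigma>0$ on $G_\sigma$, the function $\log q_\sigma$ is holomorphic there. The deviance $\log\{q_\sigma(y-\mu)/q_\sigma(0)\}$ generates rescaled Student distributions on $\R$, and distributions of \citet{JP} on $\T$.

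A function $e(y,\nu)$ on a product of two strips is \emph{admissible} if it is holomorphic, is real on $G\times G$, has real part bounded below, and is bounded on $\{|\Re(y-\nu)|\le R\}$ for each $R$. A regular unit deviance is of \emph{logarithmic type} if, for some $m,\sigma,r>0$,
\begin{equation}\label{logtype}
 d(y;\mu)=m\log q_\sigma\{z(y)-\mu\}+e(y,\mu).
\end{equation}
Here $e$ is admissible on $G_r\times G_{\sigma+r}$, the function $z(y)-y$ is bounded and holomorphic on $G_r$ and real on $G$, and $\inf_Gz'>0$. The term $e$ need not be small. Define
\[
 \Phi(\nu)=-\min_{y\in G}\Re d(y;\nu),\qquad\nu\in G_\sigma .
\]
This function vanishes on $G$.

We say that $d$ has the \emph{ridge property} if for each $\sigma'<\sigma$ there is $c>0$ such that, whenever $|\Im\nu|\le\sigma'$, some $Y=Y(\nu)\in G$ satisfies
\begin{equation}\label{ridge}
 \Re d(y;\nu)-\Re d(Y;\nu)\ge c\min\{1,|y-Y|^2\}\quad(y\in G),
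 \qquad|\partial_y\partial_\nu d(Y;\nu)|\ge c .
\end{equation}
On the circle this just says that $\Re d(\cdot\,;\nu)$ has a unique global minimiser, at which neither its second derivative nor $\partial_y\partial_\nu d$ vanishes. It thus asks at complex $\nu$ what regularity asks at real $\nu$. The name is borrowed from the theory of analytic characteristic functions \citep{LO}.

Finally, let $\EE$ be the real Banach space of bounded holomorphic functions $e_1$ on $G_r\times G_{\sigma+r}$ that are real on $G\times G$ and satisfy $e_1=\partial_\mu e_1=0$ on the diagonal. Its norm is the supremum norm.

\begin{theorem}\label{main}
Let $d$ be a regular unit deviance of logarithmic type.
\begin{enumerate}
\item[(i)] If $\Phi(\nu)<0$ for some $\nu\in G_\sigma$, then for all large $\lambda$ no measure normalises $d$. In particular, $d$ generates no DM.
\item[(ii)] Suppose that $d$ has the ridge property and that
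\begin{equation}\label{pos}
 \inf\{\Phi(\nu):\sigma'\le|\Im\nu|<\sigma\}>0\qquad\text{for each }\sigma'\in(0,\sigma).
\end{equation}
Then $d$ generates a DM. More precisely, there are $\lambda_0$ and a positive continuous function $a$ on $G\times[\lambda_0,\infty)$ such that $a(y;\lambda)\,dy$ solves \eqref{norm} for each $\lambda\ge\lambda_0$. Moreover, uniformly in $y$,
\begin{equation}\label{saddle}
 a(y;\lambda)=\left\{\frac{\lambda}{\pi V(y)}\right\}^{1/2}\{1+o(1)\},\qquad\lambda\to\infty .
\end{equation}
\item[(iii)] If $d$ satisfies the hypotheses of (ii), then so does $d+e_1$ for every $e_1$ in a neighbourhood of $0$ in $\EE$, and one $\lambda_0$ serves for all these deviances.
\item[(iv)] If $G=\T$ and $d$ has the ridge property, then for all large $\lambda$ equation \eqref{norm} has at most one solution among finite signed measures.
\end{enumerate}
\end{theorem}

On the circle, \eqref{pos} simply means that $\Phi>0$ off the real axis, because $\Phi$ is continuous and tends to infinity at the boundary of $G_\sigma$.

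\subsection{Geometry of the Ridge}\label{s32}

The map $z^{-1}$ has the same properties as $z$ on a thinner strip. Taking $z(y)$ as the new observation, we work in Subsections~\ref{s32}--\ref{s34} with
\[
 f(y,\nu)=d\{z^{-1}(y);\nu\}=m\log q_\sigma(y-\nu)+e(y,\nu),
\]
for a new admissible $e$ and a smaller $r$. This change affects neither $\Phi$, nor the ridge property, nor the solvability of \eqref{norm}. Subscripts on $f$ denote derivatives. For $\nu\in G_\sigma$ put
\[
 x_\nu=\Re\nu,\qquad\delta_\nu=\sigma-|\Im\nu|,\qquad
 E_\nu(y)=\Re f(y,\nu)+\Phi(\nu).
\]
Thus $E_\nu\ge0$ on $G$. We omit the subscript of $\delta$ when only one point is involved.

For $y\in G_r$ with $|\Im(y-\nu)|<\sigma$, the form of $q_\sigma$ gives
\begin{equation}\label{lower}
 \Re f(y,\nu)\ge m\log\bigl(|y-\nu+i\sigma|\,|y-\nu-i\sigma|\bigr)-C .
\end{equation}
Also $\Re f(x_\nu,\nu)\le m\log\delta+C$. Consequently, for real $y$,
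\begin{equation}\label{phi}
 \Phi(\nu)=-m\log\delta+O(1),\qquad
 E_\nu(y)\ge m\log\Bigl\{\Bigl(1+\frac{|y-x_\nu|}{\delta}\Bigr)(1+|y-x_\nu|)\Bigr\}-C .
\end{equation}
In particular every minimiser of $E_\nu$ lies within $C\delta$ of $x_\nu$. Put $\kappa=\min\{1/4,r/(4\sigma)\}$. Direct differentiation and Cauchy's estimates give
\begin{equation}\label{der}
 |\partial_y^j\partial_\nu^kf(y,\nu)|\le C_{j,k,R}\,\delta^{-j-k}
 \qquad(j+k\ge1,\ |\Re(y-\nu)|\le R,\ |\Im y|\le\kappa\delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $\lambda\ge\max\{1,1/m\}$ and suppose that $\int e^{-\lambda f(y,\mu)}M(dy)=1$ for all real $\mu$. Since $f(y,\mu)\le C|y-z(\mu)|^2$ for $|y-z(\mu)|\le1$, every interval of length $\lambda^{-1/2}$ has mass at most $C$. Every unit interval therefore has mass at most $C\sla$. By \eqref{phi} the integral is holomorphic in $\mu\in G_\sigma$, and so it equals $1$ there. Hence
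\[
 1\le e^{\lambda\Phi(\nu)}\int e^{-E_\nu(y)/m}\,M(dy)\le C\sla e^{\lambda\Phi(\nu)} .
\]
If $\Phi(\nu)<0$, this fails for large $\lambda$.
\end{proof}

For the rest of the proof of Theorem~\ref{main} we assume the ridge property. The minimiser $Y_\nu$ of $E_\nu$ is then unique, and it is smooth in $\nu$ by the implicit function theorem. As $\Re f_y(Y_\nu,\nu)=0$, we may define $\Xi_\nu,A_\nu\in\R$ and $B_\nu\in\mathbb C$ by
\[
 f_y(Y_\nu,\nu)=i\Xi_\nu,\qquad
 A_\nu=\delta_\nu^2\Re f_{yy}(Y_\nu,\nu),\qquad
 B_\nu=\delta_\nu^2f_{y\nu}(Y_\nu,\nu).
\]

\begin{lemma}\label{uniform}
Uniformly in $\nu\in G_\sigma$ and $y\in G$,
\[
 E_\nu(y)\ge c\log\bigl(1+|y-Y_\nu|^2/\delta_\nu^2\bigr),\qquad
 A_\nu\asymp|B_\nu|\asymp1,\qquad\langle\Xi_\nu\rangle\asymp1/\delta_\nu .
\]
\end{lemma}

\begin{proof}
By \eqref{phi}, the first inequality holds when $|y-Y_\nu|\ge R\delta$, for a large fixed $R$. Let $\Im\nu=\sigma-\delta$ with $\delta$ small; the lower boundary is symmetric. Then $x_\nu+\delta s-\nu+i\sigma=\delta(s+i)$, and $q_\sigma$ has a simple zero at $-i\sigma$. Hence, for bounded real $s$,
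\[
 f(x_\nu+\delta s,\nu)-f(x_\nu,\nu)=m\log(1-is)+O(\delta),
\]
and this relation may be differentiated in $s$. In the same way,
$\delta^2f_{y\nu}(x_\nu+\delta s,\nu)=m(s+i)^{-2}+O(\delta)$.
The real part of $m\log(1-is)$ is $\frac m2\log(1+s^2)$, which has a unique and non-degenerate minimum at $0$. So the minimiser has $s=O(\delta)$, and
\[
 A_\nu=m+O(\delta),\qquad B_\nu=-m+O(\delta),\qquad\delta\,\Xi_\nu=-m+O(\delta).
\]
All the assertions follow for $\delta\le\delta_0$. Here $\delta_0$ depends only on $m,\sigma,r$ and the bounds for $e$, and \eqref{ridge} has not been used. For $\delta\ge\delta_0$ the assertions follow from \eqref{ridge} and \eqref{der}.
\end{proof}

From now on $\mu$ may also be complex. For $\mu,\nu\in G_\sigma$ put
\[
 N=N(\mu,\nu)=\frac{|\mu-\nu|}{\min\{\delta_\mu,\delta_\nu\}},\qquad
 \theta_\nu=\frac{|\Im\nu|}{\delta_\nu}=\frac{\sigma}{\delta_\nu}-1 .
\]

\begin{lemma}\label{diffeo}
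The map $\Psi(\nu)=(Y_\nu,\Xi_\nu)$ is a diffeomorphism of $G_\sigma$ onto $G\times\R$, and
\begin{equation}\label{bilip}
 |d\nu|/\delta\asymp\langle\Xi\rangle\,|dY|+|d\Xi|/\langle\Xi\rangle .
\end{equation}
Moreover $|\Xi_\nu|\le C\theta_\nu$, and for each $R$,
\begin{equation}\label{sep}
 |Y_\mu-Y_\nu|/\delta_\mu+\delta_\mu|\Xi_\mu-\Xi_\nu|\ge c_RN\qquad\text{whenever }N\le R .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $f_y(Y_\nu,\nu)=i\Xi_\nu$ gives
\[
 B\,d\nu/\delta=i\delta\,d\Xi-(\delta^2f_{yy})\,dY/\delta .
\]
As a real-linear function of $(dY/\delta,\delta\,d\Xi)$, the right side has bounded coefficients and a determinant of modulus $A$. Lemma~\ref{uniform} now gives \eqref{bilip}, so $\Psi$ is a local diffeomorphism. The metric $|d\nu|/\delta$ is complete. By \eqref{bilip}, every smooth path in $G\times\R$ can therefore be lifted, and $\Psi$ is a covering map. If $G=\R$, it has one sheet. If $G=\T$, consider a circle $\Im\nu=\text{const}$ near the boundary. Since $|Y_\nu-x_\nu|\le C\delta$, its image generates the fundamental group of $\T\times\R$, so again there is one sheet.

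We have $\Xi=0$ on $G$ and $|d\Xi|\le C|d\nu|/\delta^2$. Integration along a vertical segment gives $|\Xi_\nu|\le C\theta_\nu$.

In proving \eqref{sep} we may assume that $\delta_\mu|\Xi_\mu-\Xi_\nu|$ is smaller than a suitable constant. Then $\langle\xi\rangle\asymp1/\delta_\mu$ on the segment from $\Psi(\mu)$ to $\Psi(\nu)$. The length of its preimage, in the metric $|d\nu|/\delta$, is thus comparable to the left side of \eqref{sep}. This length is at least $\log(1+N)$, because $\delta$ is $1$-Lipschitz.
\end{proof}

\subsection{Construction of the Normalising Function}\label{s33}

We first show that the kernels belonging to different points of $G_\sigma$ are almost orthogonal. Put
\[
 \Gamma(\mu,\nu)=e^{-\lambda\Phi(\mu)-\lambda\Phi(\nu)}
 \int_Ge^{-\lambda f(y,\mu)}\,\overline{e^{-\lambda f(y,\nu)}}\,dy .
\]

\begin{lemma}\label{gram}
For all large $\lambda$ and all $\mu,\nu\in G_\sigma$,
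\[
 |\Gamma(\mu,\nu)|\le C\lambda^{-1/2}\min\{\delta_\mu,\delta_\nu\}\,(1+\sla N)^{-8}.
\]
\end{lemma}

\begin{proof}
By symmetry and conjugation we may assume that $\delta:=\delta_\mu\le\delta_\nu$ and $\Im\mu\ge0$. The integrand extends holomorphically in $y$ on writing $\overline{f(\bar y,\nu)}$ for $\overline{f(y,\nu)}$. Including the constant factor, its modulus is $e^{-\lambda H(y)}$, where $H(y)=E_\mu(y)+E_\nu(\bar y)$. We shall deform $G$ to a contour $y=s+i\tau(s)$ of bounded slope on which
\begin{equation}\label{contour}
 H\ge c\log(1+|s-Y_\mu|^2/\delta^2)+c\log(1+N^2).
\end{equation}
The lemma then follows from \eqref{bern} by integrating in $s$.

\emph{Distant points.} Let $\ell=\sigma-\Im\nu$, so that $\delta_\nu\le\ell<2\sigma$, and take $\tau\equiv\kappa\ell$. For $0\le\Im y\le\kappa\ell$ we have $y\in G_r$, $|\Im(y-\mu)|<\sigma$ and $|\Im(\bar y-\nu)|<\sigma$. The deformation is therefore permitted, the decay needed on $\R$ being given by \eqref{lower}. On the new contour,
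\begin{align*}
 |y-\mu+i\sigma|&\ge c(|s-x_\mu|+\ell),&|y-\mu-i\sigma|&\ge\sigma/2,\\
 |\bar y-\nu+i\sigma|&\ge c(|s-x_\nu|+\ell),&|\bar y-\nu-i\sigma|&\ge2\kappa\sigma .
\end{align*}
By \eqref{lower}, \eqref{phi} and $\delta_\nu\le\ell$,
\[
 H\ge m\log\frac{(|s-x_\mu|+\ell)(|s-x_\nu|+\ell)}{\delta\,\ell}-C
  \ge m\log\frac{|s-x_\mu|+|s-x_\nu|+\ell}{\delta}-C .
\]
Since $|\Im(\mu-\nu)|=\ell-\delta$, the last fraction is at least $1+N$. It is also at least $c(1+|s-Y_\mu|/\delta)$. This proves \eqref{contour} for $N\ge R$, with $R$ a large constant.

\emph{Nearby points.} Let $N\le R$, so that $\delta_\nu\asymp\delta$. The number $\Delta=\delta(\Xi_\mu-\Xi_\nu)$ is bounded. Put
\[
 \chi(s)=(1-|s-Y_\mu|/\delta)_+,\qquad\tau(s)=-\kappa_1\delta\Delta\chi(s),\qquad
 P=(|s-Y_\mu|+|s-Y_\nu|)/\delta,
\]
where $\kappa_1$ is a small constant; in particular $|\tau|\le\kappa\delta$. Where $\chi=0$ we have $|s-Y_\mu|\ge\delta$, and \eqref{contour} follows from Lemma~\ref{uniform} and $N\le R$. Where $\chi>0$, the quantity $P$ is bounded. There, by \eqref{der} and Lemma~\ref{uniform},
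\begin{align*}
 H(s+i\tau)&=H(s)-\tau\Im\{f_y(s,\mu)-f_y(s,\nu)\}+O(\tau^2/\delta^2)\\
 &\ge cP^2+\kappa_1\chi\Delta^2-C\kappa_1\chi|\Delta|P-C\kappa_1^2\chi\Delta^2\\
 &\ge\tfrac12cP^2+\tfrac12\kappa_1\chi\Delta^2,
\end{align*}
if $\kappa_1$ is small enough. Either $\chi\ge1/2$ or $P\ge1/2$, so $H\ge c(P^2+\Delta^2)$. By \eqref{sep}, $P^2+\Delta^2\ge cN^2$, and \eqref{contour} follows.
\end{proof}

Let $w(\nu)=(1+\sla\theta_\nu)^{-2}$, and let $\HH$ be the Banach space of holomorphic functions $F$ on $G_\sigma$ with
\[
 \|F\|=\sup_{\nu\in G_\sigma}|F(\nu)|\,e^{-\lambda\Phi(\nu)}/w(\nu)<\infty .
\]
For a bounded function $a$ on $G$ and for $F\in\HH$, define
\begin{align*}
 Ka(\mu)&=\int_Ge^{-\lambda f(y,\mu)}a(y)\,dy,\\
 SF(y)&=\lambda^{3/2}\int_{G_\sigma}\overline{e^{-\lambda f(y,\nu)}}\,F(\nu)\,
 e^{-2\lambda\Phi(\nu)}\,\omega_\nu\,\frac{d^2\nu}{\delta_\nu^3},
 \qquad\omega_\nu=\frac{|B_\nu|^2}{2\pi^{3/2}A_\nu^{1/2}} .
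\end{align*}
For $\lambda\ge1/m$ the function $Ka$ is holomorphic on $G_\sigma$. The equation to be solved is $Ka=1$.

\begin{proposition}\label{inverse}
For large $\lambda$ we have $\sup_G|SF|\le C\sla\|F\|$. The operator $KS$ acts on $\HH$, and $\|KS-I\|\to0$ as $\lambda\to\infty$. Consequently, for large $\lambda$, every $F\in\HH$ equals $Ka$ with $a=S(KS)^{-1}F$.
\end{proposition}

\begin{proof}
By Lemma~\ref{diffeo} we may use $(Y,\xi)=\Psi(\nu)$ as the variable of integration, and $\delta^{-3}d^2\nu\asymp\langle\xi\rangle\,dY\,d\xi$. Using Lemma~\ref{uniform}, \eqref{bern} and $|\xi|\le C\theta_\nu$, we see that the integral defining $SF(y)$ is dominated by
\begin{equation}\label{Sbound}
 C\|F\|\,\lambda^{3/2}\iint\frac{\langle\xi\rangle\,dY\,d\xi}
 {(1+\lambda\langle\xi\rangle^2|y-Y|^2)(1+\sla|\xi|)^2}\le C\sla\|F\| .
\end{equation}
This proves the first assertion and justifies the use of Fubini's theorem below.

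Fix $\mu\in G_\sigma$, and write $\delta,Y,\Xi,A,B$ for the values at $\mu$. Introduce
\[
 u=\sla(\nu-\mu)/\delta,\qquad v=Bu/\sqrt{2A},
\]
taking $|\Re(\nu-\mu)|\le\pi$ on the cylinder. Then
\begin{equation}\label{KS}
 \frac{KSF(\mu)e^{-\lambda\Phi(\mu)}}{w(\mu)}
 =\int\frac{\sla\Gamma(\mu,\nu)}{\delta}\,
 \frac{F(\nu)e^{-\lambda\Phi(\nu)}}{w(\mu)}\,
 \omega_\nu\Bigl(\frac{\delta}{\delta_\nu}\Bigr)^3d^2u .
\end{equation}
We have $\delta/\delta_\nu\le1+N$ and $|\theta_\mu-\theta_\nu|\le(1+\theta_\nu)N$. For $\lambda\ge1$ the latter gives $w(\nu)/w(\mu)\le(1+\sla N)^2$. Since $|u|\le\sla N$, Lemma~\ref{gram} bounds the integrand in \eqref{KS} by $C\|F\|(1+|u|)^{-3}$. Hence the region $|v|>R$ contributes at most $C\|F\|/R$.

Now fix $R$ and let $|v|\le R$. All the error terms below are uniform in $\mu$. Put $y=Y+\delta s/\sla$. For bounded $s$, Taylor's formula and \eqref{der} give
\begin{equation}\label{taylor}
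 \lambda f(y,\nu)=\lambda f(Y,\nu)+i\lambda\Xi(y-Y)
 +\tfrac12\delta^2f_{yy}(Y,\mu)s^2+Bsu+O(\lambda^{-1/2}).
\end{equation}
By \eqref{bilip}, the point $Y_\nu$ corresponds to a bounded $s$. Minimising the real part of \eqref{taylor}, we find
\begin{equation}\label{phiexp}
 \lambda\Phi(\nu)=-\lambda\Re f(Y,\nu)+(\Re v)^2+o(1).
\end{equation}
Apply \eqref{taylor} at $\nu$ and at $\mu$. The terms containing $\Xi$ cancel, and we obtain
\[
 \int_Ge^{-\lambda f(y,\mu)-\lambda\overline{f(y,\nu)}}\,dy
 =\frac{\delta}{\sqrt\lambda}\,e^{-\lambda f(Y,\mu)-\lambda\overline{f(Y,\nu)}}
 \Bigl\{\int_\R e^{-As^2-s\overline{Bu}}\,ds+o(1)\Bigr\}.
\]
Large values of $s$ are negligible here, because the rescaled integrand has modulus $\exp[-\lambda\{E_\mu(y)+E_\nu(y)-E_\nu(Y)\}]\le C(1+s^2)^{-1}$. The Gaussian integral equals $(\pi/A)^{1/2}e^{\bar v^2/2}$, and $\bar v^2/2-2(\Re v)^2=-v^2/2-|v|^2$. Further, $\omega_\nu/\omega_\mu\to1$ and $\delta_\nu/\delta\to1$ by \eqref{der} and \eqref{bilip}, while $d^2u=2A|B|^{-2}d^2v$. The contribution of $|v|\le R$ to \eqref{KS} is therefore
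\[
 \frac{e^{-\lambda\Phi(\mu)}}{w(\mu)}\,\frac1\pi\int_{|v|\le R}
 \Bigl[F(\nu)\,e^{\lambda f(Y,\nu)-\lambda f(Y,\mu)-v^2/2}\Bigr]e^{-|v|^2}\,d^2v+o(1)\|F\| .
\]
The function in square brackets is holomorphic in $v$, and its value at $v=0$ is $F(\mu)$. By the mean value property, the first term equals $(1-e^{-R^2})F(\mu)e^{-\lambda\Phi(\mu)}/w(\mu)$. Thus
\[
 \limsup_{\lambda\to\infty}\|KS-I\|\le C/R+e^{-R^2},
\]
and $R$ is arbitrary. The last assertion follows from the Neumann series.
\end{proof}

Condition \eqref{pos} has not been used so far. Its role is to make the solution positive.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
For real $\mu$, the functions $f$, $f_y$ and $f_\nu$ vanish at $(Y_\mu,\mu)$. Differentiating along this curve gives
\begin{equation}\label{hess}
 \delta_\mu^2f_{\nu\nu}(Y_\mu,\mu)=B_\mu^2/A_\mu\ge c .
\end{equation}
Hence $\Phi(\mu+i\eta)\ge-\Re f(Y_\mu,\mu+i\eta)\ge c\eta^2$ for $|\eta|\le\eta_0$, where $\eta_0$ is a small constant. Together with \eqref{pos} and \eqref{phi}, this yields $\Phi\ge c\log(1+\theta^2)$ on $G_\sigma$. By \eqref{bern}, the constant function $1$ belongs to $\HH$, and $\|1\|\le C$ for large $\lambda$.

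Put $a=S(KS)^{-1}1$. Then $Ka=1$, and Proposition~\ref{inverse} gives $a=S1+o(\sqrt\lambda)$ uniformly on $G$. The function $a$ is continuous in $(y,\lambda)$, because the Neumann series converges uniformly in $\lambda$ and the integrals defining its terms converge locally uniformly.

It remains to evaluate $S1(y)$. Take the real point $\mu$ with $Y_\mu=y$, and define $v$ as before. By \eqref{bilip}, for fixed $R$ and large $\lambda$, the inequality $|v|>R$ implies $\sla(|Y_\nu-y|+|\Xi_\nu|)\ge cR$. The integrand in \eqref{Sbound} then shows that this region contributes $O(\sqrt\lambda/R)$. For $|v|\le R$, relations \eqref{hess} and \eqref{phiexp} give
\[
 \lambda f(y,\nu)=v^2+o(1),\qquad\lambda\Phi(\nu)=(\Im v)^2+o(1).
\]
Letting $\lambda\to\infty$ and then $R\to\infty$, we obtain, uniformly in $y$,
\[
 \frac{S1(y)}{\sqrt\lambda}\longrightarrow
 \frac{A_\mu^{1/2}}{\pi^{3/2}\delta_\mu}\int_{\mathbb C}e^{-\bar v^2-2(\Im v)^2}\,d^2v
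 =\Bigl\{\frac{f_{yy}(y,\mu)}{2\pi}\Bigr\}^{1/2}.
\]
Indeed, integrating first over $\Re v$ shows that the integral equals $\pi/\sqrt2$. The limit is bounded away from zero, so $\Re a>0$ for large $\lambda$. Since the kernel is real for real $\mu$, the function $\Re a$ also solves the equation. Returning to the original observation, $z'(y)\Re a\{z(y)\}$ normalises $d$ and satisfies \eqref{saddle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
By Cauchy's estimates, the derivatives of $e_1$ of any fixed order are $O(\|e_1\|)$ on $G\times G_\sigma$. In particular $|e_1(y,\mu)|\le C\|e_1\|\min\{1,|y-\mu|^2\}$ on $G\times G$. So $d+e_1$ is a regular unit deviance when $\|e_1\|$ is small, by \eqref{ridge} at real points.

The proof of Lemma~\ref{uniform} gives the ridge estimates for $\delta\le\delta_0$, with $\delta_0$ and the constants uniform over $\|e_1\|\le1$. For $\delta\ge\delta_0$, the function $E_\nu$ is uniformly convex on a fixed neighbourhood of $Y_\nu$ and bounded away from zero outside it. The minimiser therefore moves by $O(\|e_1\|)$, and \eqref{ridge} persists with a uniform constant. The bound $\Phi\ge c\eta^2$ for $|\eta|\le\eta_0$ is then uniform too. Since $\Phi$ changes by at most $\|e_1\|$, condition \eqref{pos} persists uniformly. All the preceding estimates depend only on these constants and on the bounds for $e$ and $z$.
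\end{proof}

\subsection{Uniqueness and Full Index Sets on the Circle}\label{s34}

Let $G=\T$ and $\alpha=m\lambda$. Since $q_\sigma(t)=e^\sigma(1-e^{-\sigma+it})(1-e^{-\sigma-it})$, the Fourier coefficients of $q_\sigma^{-\alpha}$ are
\[
 k_n=e^{-\alpha\sigma}\sum_{l\ge0}b_{|n|+l}\,b_l\,e^{-\sigma(|n|+2l)},\qquad
 b_n=\frac{\alpha(\alpha+1)\cdots(\alpha+n-1)}{n!}.
\]
Fix $\alpha_0$; the constants in this subsection may depend on it. For $0<\alpha\le\alpha_0$ we have $b_0=1$ and $b_n\asymp\alpha n^{\alpha-1}$ for $n\ge1$. Hence $k_n\asymp b_{|n|}e^{-\sigma|n|}$, and by dominated convergence the ratio of the two sides has a limit as $|n|\to\infty$. It follows that
\begin{equation}\label{ratio}
 0<\frac{k_{n-j}}{k_n}\le\frac C\alpha(1+|j|)^{\alpha_0+1}e^{\sigma|j|},\qquad
 \lim_{n\to\pm\infty}\frac{k_{n-j}}{k_n}=e^{\pm\sigma j}.
\end{equation}
Expand $e^{-\lambda e(y,\mu)}=\sum_jc_j(y)e^{ij\mu}$. By analyticity, $\|c_j\|_{C^1}\le Ce^{-(\sigma+r/2)|j|}$. Let $D_j$ be the Fourier multiplier with symbol $n\mapsto k_{n-j}/k_n$, and put
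\[
 TM=\sum_jD_j\bigl(e^{ijy}c_jM\bigr).
\]
By \eqref{ratio}, the series converges in operator norm on the Sobolev space $H^{-1}(\T)$, which contains all finite measures. It also converges on the algebra $W$ of absolutely convergent Fourier series. Extending $K$ to measures, we have
\begin{equation}\label{KT}
 \widehat{KM}(n)=2\pi k_n\,\widehat{TM}(n),\qquad n\in\mathbb Z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Let $\Pi_+$ and $\Pi_-$ be the projections onto the frequencies $n\ge0$ and $n<0$. By \eqref{ratio}, the operator $D_j-e^{\sigma j}\Pi_+-e^{-\sigma j}\Pi_-$ is compact on $H^{-1}$. Modulo compact operators, therefore,
\[
 T=\Pi_+h_++\Pi_-h_-,\qquad h_\pm(y)=\exp\{-\lambda e(y,y\mp i\sigma)\}.
\]
Multiplication by a smooth function commutes with $\Pi_\pm$ modulo compact operators. For $0\le t\le1$, the operator $\Pi_+h_+^t+\Pi_-h_-^t$ is thus Fredholm, with parametrix $\Pi_+h_+^{-t}+\Pi_-h_-^{-t}$. At $t=0$ it is the identity. So $T$ is Fredholm of index zero.

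Let $\lambda\ge2/m$ be so large that $KS$ is invertible. By \eqref{phi}, each function $e^{in\nu}$ belongs to $\HH$, and so it is of the form $Ka$. By \eqref{KT}, the range of $T$ contains all trigonometric polynomials. Being closed, this range is all of $H^{-1}$. Hence $T$ is injective, and so is $K$.
\end{proof}

The same operator allows us to reach small values of $\lambda$.

\begin{theorem}\label{full}
Let $G=\T$ and $\sigma,r>0$. There is $\varepsilon>0$ such that, for every $e_1\in\EE$ with $\|e_1\|<\varepsilon$, the deviance
\[
 d(y;\mu)=\log\frac{\cosh\sigma-\cos(y-\mu)}{\cosh\sigma-1}+e_1(y,\mu)
\]
generates exactly one DM with index set $(0,\infty)$.
\end{theorem}

\begin{proof}
For both choices of $G$, for real $t$ and for $\delta=\sigma-|\eta|$, we have
\begin{equation}\label{J}
 J_\eta(t):=\log|q_\sigma(t-i\eta)|=\tfrac12\log q_\delta(t)+\tfrac12\log q_{2\sigma-\delta}(t).
\end{equation}
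This function is even and strictly increasing in $|t|$, and $J_\eta''(0)>0$. So $\log\{q_\sigma(y-\mu)/q_\sigma(0)\}$ has the ridge property, with $Y_\nu=x_\nu$. It also satisfies \eqref{pos}, since $\Phi(x+i\eta)=\log\{q_\sigma(0)/q_\sigma(i\eta)\}$. Theorem~\ref{main} and the proof of its part (iv) give existence and uniqueness for all $\lambda\ge\lambda_0$ and all small $e_1$.

For $\lambda\le\lambda_0$, take out the constant factor $q_\sigma(0)^\lambda$ and define $T$ with $e=e_1$ and $\alpha=\lambda$. The coefficients of $e^{-\lambda e_1}-1$ have $C^1$ norm at most $C\lambda\|e_1\|e^{-(\sigma+r/2)|j|}$. The factor $\lambda$ cancels the factor $1/\alpha$ in \eqref{ratio}. Since $D_0=I$, we obtain $\|T-I\|\le C\|e_1\|<1/2$ on both $W$ and $H^{-1}$, uniformly in $\lambda\in(0,\lambda_0]$. Thus $T$ is invertible, and the real function $T^{-1}1$ satisfies $|T^{-1}1-1|<1$. By \eqref{KT}, a positive multiple of it is the unique solution of \eqref{norm}.
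\end{proof}

\subsection{Density of Non-Standard Dispersion Models}\label{s35}

A regular unit deviance $d_0$ is \emph{uniformly analytic} if it is admissible on some $G_r\times G_r$, satisfies $d_0(y;\mu)\ge c\min\{1,|y-\mu|^2\}$ on $G\times G$, and has $\Re d_0(y;\nu)\ge c$ when $|\Re(y-\nu)|$ is large. On the circle, every real-analytic regular unit deviance has this property. On the line, examples are the normal deviance and the gamma deviance on the logarithmic scale.

We now show that any such deviance satisfies the criterion after an arbitrarily weak logarithmic singularity has been added. The singularity is placed on the ridge of $d_0$, which is the reason for allowing the map $z$ in \eqref{logtype}.

\begin{theorem}\label{repair}
Let $d_0$ be uniformly analytic and let $\sigma>0$ be sufficiently small. Let $z$ be the inverse of the map sending $x\in G$ to the minimiser of $\Re d_0(\cdot\,;x+i\sigma)$. With $L=\log q_\sigma$, put
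\[
 g(y;\mu)=L\{z(y)-\mu\}-L\{z(y)-y\}-L'\{z(y)-y\}\sin(y-\mu).
\]
Then, for every sufficiently small $m>0$, the function $d_m=d_0+mg$ is a regular unit deviance satisfying the hypotheses of Theorem~\ref{main}(ii). In particular, it generates a DM.
\end{theorem}

\begin{proof}
\emph{The choice of $\sigma$.} Write $\nu=x+i\eta$. There are $b\in(0,1]$ and $c_0>0$ such that, for small $|\eta|$ and real $y$,
\[
 \Re\partial_y^2d_0\ge2c_0,\quad\Re\partial_y\partial_\nu d_0\le-2c_0\quad(|y-x|\le2b),
 \qquad\Re d_0\ge c_0\quad(|y-x|\ge b/2).
\]
Hence $\Re d_0(\cdot\,;\nu)$ has a unique minimiser $Y^0(x,\eta)$. It is the root near $x$ of
\[
 \partial_yd_0(y;x+i\eta)+\partial_yd_0(y;x-i\eta)=0 .
\]
By the implicit function theorem, $Y^0-x$ is holomorphic and bounded for $x$ in a fixed strip and $\eta$ in a fixed disc. It is even in $\eta$ and vanishes at $\eta=0$. So $Y^0-x=O(\eta^2)$ and $\partial_\eta Y^0=O(|\eta|)$. For small $\sigma$, therefore, $z$ is well defined and $z(y)-y=O(\sigma^2)$ on a fixed strip.

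Put $f_0(u,\nu)=d_0\{z^{-1}(u);\nu\}$ and $\delta=\sigma-|\eta|$. The minimiser $u_0$ of $\Re f_0(\cdot\,,\nu)$ satisfies
\[
 |u_0-x|=|z\{Y^0(x,\eta)\}-z\{Y^0(x,\sigma)\}|\le C\sigma\delta .
\]
Fix $\sigma\le b$ so small that, for all $\nu\in G_\sigma$,
\begin{gather*}
 |u_0-x|\le\delta/4,\qquad|f_0(x,\nu)|\le c_0/2,\qquad\Re d_0(x;\nu)\le-c\eta^2,\\
 \Re\partial_u^2f_0\ge c_0,\quad\Re\partial_u\partial_\nu f_0\le-c_0\quad(|u-x|\le b),
 \qquad\Re f_0\ge c_0\quad(|u-x|\ge b).
\end{gather*}
From now on constants may depend on $\sigma$, but not on $m$.

On the diagonal $g=\partial_\mu g=0$, and $g$ is bounded below on $G\times G$. Hence $g\ge-C\min\{1,|y-\mu|^2\}$, and $d_m$ is a regular unit deviance for small $m$. The last two terms of $g$ are bounded and holomorphic on a product of strips, so $d_m$ is of logarithmic type.

\emph{The ridge property.} With $J_\eta$ as in \eqref{J}, we have
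\[
 Q(u):=\Re d_m\{z^{-1}(u);\nu\}=\Re f_0(u,\nu)+mJ_\eta(u-x)+O(m),
\]
where the derivatives of the remainder are also $O(m)$. From \eqref{J},
\[
 J_\eta''(t)\ge0\quad(|t|\le\delta/2),\qquad J_\eta'(t)\ge c/t\quad(\delta/2\le t\le1).
\]
On the circle, the first inequality uses $\cosh\gamma\cos t\ge1$ for $|t|\le\gamma/2\le1$. For small $m$ it follows that $Q''\ge c_0/2$ on $|u-x|\le\delta/2$. If $t=|u-x|$ lies in $[\delta/2,b]$, then $|u-u_0|\ge t/2$, and
\[
 \operatorname{sgn}(u-x)\,Q'(u)\ge\frac{c_0t}2+\frac{cm}t-Cm\ge\frac{c_0t}4 .
\]
The last step holds for small $m$ because $c_0t/4+cm/t\ge(c_0cm)^{1/2}$.

Thus $Q$ has exactly one critical point $U$ in $|u-x|\le b$. It satisfies $|U-x|<\delta/2$, and $Q(u)-Q(U)\ge c|u-U|^2$ on that interval. Outside the interval $Q\ge c_0-Cm$, whereas $Q(U)\le Q(x)\le c_0/2+Cm$. This proves the first half of \eqref{ridge}. The real part of the mixed derivative at $U$ is
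\[
 \Re\partial_u\partial_\nu f_0(U,\nu)-mJ_\eta''(U-x)+O(m)\le-c_0/2,
\]
which proves the second half.

\emph{The sign of $\Phi$.} The function $\Re g(x;x+i\eta)$ is bounded above for $|\eta|<\sigma$, and it is $O(\eta^2)$ near $\eta=0$. Hence it is at most $C\eta^2$, and
\[
 \Phi(\nu)\ge-\Re d_m(x;\nu)\ge(c-Cm)\eta^2 .
\]
This gives \eqref{pos} for small $m$.
\end{proof}

The models so obtained are typically non-standard, and no other choice of normalising measure makes them proper or exponential.

\begin{proposition}\label{nonstandard}
A deviance of logarithmic type generates no EDM, even after a change of variable. If $d$ satisfies the hypotheses of Theorem~\ref{main}(ii), then $d+e_1$ generates no PDM for all $e_1$ in an open dense subset of a neighbourhood of $0$ in $\EE$.
\end{proposition}

\begin{proof}
For an EDM, the functions $d(y;\cdot)$ span a space of dimension at most three. For a deviance of the form \eqref{logtype} they are linearly independent, because $\partial_\mu d(y;\cdot)$ has its poles in $G_{\sigma+r}$ exactly at $z(y)\pm i\sigma$.

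Suppose that a deviance $d$ satisfying the hypotheses generates a PDM with $M_\lambda=a_0(\lambda)b$. We first recover, for measures, the familiar fact that $b$ is proportional to $V^{-1/2}dy$ \citep{J97}. As in the proof of Theorem~\ref{main}(i), the masses that $b$ gives to unit intervals are bounded. For $\psi$ continuous with compact support, put
\[
 \psi_\lambda(y)=\int\psi(\mu)\Bigl\{\frac\lambda{\pi V(\mu)}\Bigr\}^{1/2}e^{-\lambda d(y;\mu)}\,d\mu .
\]
By Laplace's method and Lemma~\ref{uniform}, we have $\psi_\lambda\to\psi$ and $|\psi_\lambda(y)|\le C(1+|y|)^{-2}$. Thus $\int\psi_\lambda\,db\to\int\psi\,db$. By \eqref{norm}, $\int\psi_\lambda\,db$ equals $\int\psi V^{-1/2}d\mu$ times a factor independent of $\psi$. This proves the fact.

It follows that
\[
 I_\lambda(d;\mu)=\int V(y)^{-1/2}e^{-\lambda d(y;\mu)}\,dy
\]
does not depend on $\mu$ for large $\lambda$. By analyticity in $\lambda>1/(2m)$, the same holds at $\lambda=1/m$.

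So if $e_1$ is small and $d+e_1$ generates a PDM, then $I_{1/m}(d+e_1;0)=I_{1/m}(d+e_1;\pi)$. This is a closed condition on $e_1$. Now add to $e_1$ a small positive multiple of $\{1-\cos(y-\mu)\}^2(1-\cos\mu)\in\EE$. This changes neither $V$ nor the left side, and it strictly decreases the right side. Hence the closed set has empty interior.
\end{proof}

\begin{corollary}\label{dense}
In the topology of locally uniform convergence of all derivatives, each of the following classes is dense among the infinitely differentiable regular unit deviances on $G$:
\begin{enumerate}
\item[(a)] the real-analytic regular unit deviances that generate a DM satisfying \eqref{saddle}, but no PDM and no EDM;
\item[(b)] the real-analytic regular unit deviances that generate no DM.
\end{enumerate}
\end{corollary}

\begin{proof}
A smooth regular unit deviance is the product of $(y-\mu)^2$, or of $1-\cos(y-\mu)$ on the circle, with a smooth positive function. Approximate this function on a large compact set by a positive trigonometric polynomial, of long period if $G=\R$. The resulting deviance is uniformly analytic. Theorem~\ref{repair}, Theorem~\ref{main}(iii) and Proposition~\ref{nonstandard} now give (a).

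For (b), let $d$ be a deviance given by Theorem~\ref{repair}, let $0<\beta<\sigma$, and put
\begin{equation}\label{en}
 e_{n,\beta}(y,\mu)=e^{-\beta n}\{\cos n\mu-\cos ny+n\sin(ny)\sin(\mu-y)\}.
\end{equation}
This function vanishes to second order on the diagonal, and it tends to zero with all its derivatives uniformly on $G\times G$ as $n\to\infty$. So $d+e_{n,\beta}$ is a regular unit deviance of logarithmic type for large $n$. For $\beta<\eta<\sigma$, however, $\Re e_{n,\beta}(y,i\eta)\to\infty$ uniformly in real $y$. Thus the function $\Phi$ of $d+e_{n,\beta}$ is negative at $i\eta$ for large $n$, and Theorem~\ref{main}(i) applies.
\end{proof}

\section{Discussion and Examples}\label{s4}

By Corollary~\ref{dense}, no approximate knowledge of a smooth deviance and of finitely many of its derivatives on the real domain can decide whether it generates a DM. In the setting of Theorem~\ref{main}, the missing information lies in the complex domain. The following family shows the transition explicitly.

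\begin{example}
On the real line, with $e_{n,\beta}$ as in \eqref{en}, consider
\[
 d(y;\mu)=\log\{1+(y-\mu)^2\}+e_{n,\beta}(y,\mu).
\]
For each $\beta>0$, this is a regular unit deviance when $n$ is large, and it is exponentially close to the Student deviance. If $\beta<1$, it generates no DM for large $n$, by the last proof. If $\beta>1$, choose $r<\beta-1$. Then $e_{n,\beta}\to0$ in $\EE$, and the Student deviance satisfies the criterion by \eqref{J}. So $d$ generates a DM for all large $n$.
\end{example}

We next examine the ridge property for even deviances of location type, which are the kind used by \citet{L}. On the circle it turns out to be equivalent to the absence of Fourier zeros for large $\lambda$, and to be necessary for the stability in Theorem~\ref{main}(iii). The equivalence of (a) and (b) below is a relative of results of \citet{DA} and \citet{BE} on positivity of the coefficients of high powers.

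\begin{proposition}\label{location}
Let $G=\T$, and let $d(y;\mu)=\rho(y-\mu)$ be of logarithmic type with $\rho$ even. The following are equivalent:
\begin{enumerate}
\item[(a)] $d$ has the ridge property;
\item[(b)] for all large $\lambda$, no Fourier coefficient $\gamma_n(\lambda)$ of $e^{-\lambda\rho}$ vanishes;
\item[(c)] there are $\lambda_0$ and $\varepsilon>0$ such that $d+e_1$ can be normalised at every $\lambda\ge\lambda_0$, for every $e_1\in\EE$ with $\|e_1\|<\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\gamma_n(\lambda)=0$, then $\cos ny$ may be added to the constant solution of \eqref{norm}. So (a) implies (b), by Theorem~\ref{main}(iv).

Assume (b). For fixed $n$, the coefficient $\gamma_n(\lambda)$ is real and continuous in $\lambda$, and it is positive for large $\lambda$ by Laplace's method. Hence all the coefficients are positive on the half-line where none vanishes. For such $\lambda$ and $|\eta|<\sigma$, the function
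\[
 t\longmapsto e^{-\lambda\rho(t-i\eta)}=\sum_n\gamma_n(\lambda)e^{n\eta}e^{int}
\]
is a positive multiple of the characteristic function of a law with support $\mathbb Z$. Its modulus is maximal only at $t=0$, and $\lambda\rho''(-i\eta)$ is the variance of this law, which is positive. This proves (a). Moreover, for $\eta\ne0$,
\[
 e^{\lambda\Phi(x+i\eta)}=\sum_n\gamma_n(\lambda)\cosh(n\eta)>\sum_n\gamma_n(\lambda)=1 .
\]
So \eqref{pos} holds, and Theorem~\ref{main} gives (c).

Finally, suppose that $\gamma_n(\lambda)=0$; necessarily $n\neq0$. Take $e_1=-t\{1-\cos(y-\mu)\}\cos n\mu$. For small $t>0$ and every $y$,
\[
 \int e^{-\lambda(d+e_1)}\cos(n\mu)\,d\mu
 =\lambda t\int e^{-\lambda d}\{1-\cos(y-\mu)\}\cos^2(n\mu)\,d\mu+O(t^2)>0 .
\]
Integration against a measure normalising $d+e_1$ would give $\int\cos(n\mu)\,d\mu>0$, which is false. Hence (c) implies (b).
\end{proof}

The index sets in Corollary~\ref{dense}(a) are half-lines, and on the circle they cannot all be taken to be $(0,\infty)$. Suppose that $d$ is normalised at every $\lambda>0$. Subtract \eqref{norm} at two values of $\mu$, divide by $\lambda$ and let $\lambda\to0$. Any weak limit point $M$ of $M_\lambda$ is then a probability measure for which $\int d(y;\mu)M(dy)$ is constant in $\mu$. The existence of such an $M$ is preserved under uniform limits of deviances. It fails for $d=\{1-\cos(y-\mu)\}(2+\cos2\mu)$, since $1/(2+\cos2\mu)$ is not a trigonometric polynomial of degree one.

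Several questions remain open. Theorem~\ref{main} does not decide the borderline case in which $\Phi\ge0$ but \eqref{pos} fails. Its existence part does not cover deviances without the ridge property, or deviances with singularities of other kinds. We have proved uniqueness only on the circle, and we have not estimated $\lambda_0$. Within the class covered, however, the ability to generate a dispersion model is an open property of the deviance, and the generic model is non-standard.

\end{document}
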